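# The Optimal Approximation Ratio for Submodular Maximization with Separate Curvature, in One and Two Stages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounded curvature is the usual route to guarantees above $1-1/e$ in monotone submodular maximization, but a single redundant element removes its benefit. For sensor placement and scheduling, Long et al. proposed *separate curvature*, which is measured inside each block of a partition of the ground set. This paper determines exactly what that notion is worth. If the ground set splits into $q\ge2$ blocks of curvature at most $\kappa<1$, the optimal value-oracle approximation ratio under a cardinality or matroid constraint is

$$\rho(q,\kappa)=1-\Big(\frac{q-1}{q-\kappa}\Big)^{\frac{q-\kappa}{1-\kappa}}.$$

This exceeds $1-1/e$ even when the total curvature is 1. A polynomial-time algorithm attains $\rho-\varepsilon$ without knowing the partition, $q$ or $\kappa$, while $\rho+\varepsilon$ requires exponentially many queries. The same constant is the threshold of two-stage submodular optimization as the budgets grow, including with service-life limits on the sensors.

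## I. Introduction

Dynamic thermal rating sensors reduce the risk of cascading failure in a power grid. An operator first chooses the lines that receive sensors, and then chooses which sensors run in each system state. Long et al. [1] model this task as two-stage submodular optimization (TSSO) [2] and look for a guarantee above $1-1/e$.

That constant is optimal for general monotone submodular functions, even in one stage [5], [6], so more structure is needed. Total curvature $\kappa$ [7] gives the optimal ratio $1-\kappa/e$ [8]. However, total curvature equals 1 as soon as one useful element becomes useless in the presence of all the others.

The remedy proposed in [1] is to split the ground set in two and measure curvature inside each part. The resulting bound [1, Corollary 1] is $1-\kappa_{f1}/e$ plus an error term, where $\kappa_{f1}$ is the curvature of the first part. The error term depends on the unknown optimal solution. It was therefore unclear whether separate curvature yields any worst-case improvement, since it says nothing about how different blocks interact.

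This paper settles the question. Its contributions are as follows.

1) For $q\ge2$ blocks of curvature at most $\kappa$, we give a polynomial-time $(\rho(q,\kappa)-\varepsilon)$-approximation under any matroid constraint (Theorem 2). It competes with the best partition without finding one.

2) We extend the guarantee to TSSO with service-life limits, losing a factor $1-O(k^{-1/2})$, where $k$ is the smallest budget (Theorem 3).

3) We prove that $\rho(q,\kappa)$ is optimal for every $q\ge2$ and $\kappa\in[0,1)$, already under a cardinality constraint (Theorem 4). In several parameter ranges the bound also holds when the partition is given. In particular, the error term in [1] cannot be removed by any polynomial-time algorithm.

## II. Preliminaries

### A. Submodular optimization

Let $N$ be a ground set of size $n$. All set functions are monotone and submodular, satisfy $f(\emptyset)=0$, and are accessed by value queries. Running times count real arithmetic operations. Write $f(v\mid S)=f(S\cup v)-f(S)$, which is zero for $v\in S$, and $t_+=\max\{t,0\}$.

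For $y\in[0,1]^N$, the random set $R(y)$ contains each $v$ independently with probability $y_v$. The multilinear extension $F(y)=\mathbb E f(R(y))$ satisfies

$$(1-y_v)\,\partial_vF(y)=\mathbb E f(v\mid R(y)).\tag{1}$$

**Lemma 1** ([5]). Given a point $x$ of a matroid polytope, pipage rounding returns in polynomial time a random independent set $S$ with $\mathbb Ef(S)\ge F(x)$.

**Lemma 2** ([16]). Let $\mathcal P$ be compact and convex with diameter at most $D$. Let $g^1,\dots,g^J$ be arbitrary vectors of norm at most $G$. If $x^1\in\mathcal P$ and $x^{t+1}$ is the Euclidean projection of $x^t+Dg^t/(G\sqrt J)$ onto $\mathcal P$, then

$$\sum_{t=1}^J\langle g^t,x^*-x^t\rangle\le DG\sqrt J\qquad\text{for all }x^*\in\mathcal P.$$

Projection onto a matroid polytope takes polynomial time [17].

### B. Curvature and separate curvature

**Definition 1.** A set $B\subseteq N$ has *curvature at most $\kappa$* if $f(v\mid B\setminus v)\ge(1-\kappa)f(v)$ for every $v\in B$. The class $\mathcal F(q,\kappa)$ consists of the functions whose ground set has a partition $N_1,\dots,N_q$ into blocks of curvature at most $\kappa$.

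The case $q=1$ is total curvature, and $q=2$ is the setting of [1]. From now on $q\ge2$ and $0\le\kappa<1$. Put

$$p^*=\frac{1-\kappa}{q-\kappa}\in\Big(0,\frac12\Big],\qquad \rho=\rho(q,\kappa)=1-(1-p^*)^{1/p^*}.$$

The closest earlier results are those of Sviridenko, Vondrák and Ward [8] for $q=1$, and of Ageev and Sviridenko [9]. The latter obtain $1-(1-1/q)^q$ for explicitly given coverage functions in which each point lies in at most $q$ sets. Their linear program needs the coverage representation. Curvature relative to a subset appears in [11]. Soma and Yoshida [10] weaken total curvature in another way, by splitting off an $M^\natural$-concave part. To our knowledge, no constant above $1-1/e$ was known for $\mathcal F(q,\kappa)$ in the oracle model, even for $q=2$ and $\kappa=0$.

## III. TSSO Model with Separate Curvature

### A. Sub-functions

The sampling-weight technique of [1] leads to risk reductions of the form

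$$f(T)=\sum_c Y_c\Big(1-\prod_{v\in T}W_{cv}\Big),$$

where $c$ ranges over failure chains and $Y_c\ge0$. If every $W_{cv}$ lies in $[0,1]$, so that there is no Braess effect, then $f$ is monotone and submodular. If, in addition, no chain is affected by two lines of the same block, then $f\in\mathcal F(q,0)$, whatever its total curvature.

The class is not limited to coverage. It contains the rank function of any matroid covered by $q$ independent sets. It also contains the joint entropy of $q$ families of discrete random variables, provided that each family is independent.

### B. Construction of TSSO

There are $m$ states with sub-functions $f_1,\dots,f_m\in\mathcal F(q,\kappa)$, whose partitions may differ. Given positive integers $k_0,k_1,\dots,k_m$ and $(b_v)_{v\in N}$, the problem is

$$\max\ \sum_{i=1}^m f_i(T_i)\quad\text{s.t.}\quad |S|\le k_0,\quad T_i\subseteq S,\quad |T_i|\le k_i,\quad |\{i:v\in T_i\}|\le b_v.\tag{2}$$

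The last constraint protects service life by limiting the number of states in which sensor $v$ runs. Taking $b_v=m$ gives standard TSSO.

For standard TSSO, Balkanski et al. [2] approach $1-1/e$ for large budgets. Stan et al. [3] obtain $(1-e^{-2})/2$ for all budgets. The total-curvature bound of [4] interpolates between these two constants.

## IV. Separate Curvature Ascent Algorithm

### A. Solving algorithm design

For $x\in[0,1]$ and $s\ge0$, define

$$\ell(x)=\frac{-\ln(1-x)}{x},\qquad \lambda(x)=e^{-\ell(x)}=(1-x)^{1/x},\qquad y(x,s)=1-e^{-x(\ell(x)-s)_+},$$

with $\ell(0)=1$, $\ell(1)=\infty$ and $y(1,s)=1$. Then $y(x,0)=x$, and $y$ is nondecreasing in $x$ and nonincreasing in $s$.

The algorithm has one parameter $p\in[0,1/2]$. Put

$$\beta=\frac p{1-p},\qquad \Delta=-p(1-p)\lambda'(p),\qquad \mu(x)=\frac{(\lambda(x)-\lambda(p)+\Delta)_+}{1-x},\qquad \mu(1)=0.$$

For a vector $x\in[0,1]^N$, let $R_s$ contain each $v$ independently with probability $y(x_v,s)$. The search direction $g(x)$ is given by

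$$d_v(x)=\int_0^{\ell(x_v)}e^{-s}\,\mathbb Ef(v\mid R_s)\,ds,\qquad g_v(x)=d_v(x)+\mu(x_v)f(v).\tag{3}$$

**Algorithm 1** (separate curvature ascent).

*Input:* $f$, a matroid with polytope $\mathcal P$, and parameters $p$, $\varepsilon$.

1. Delete all loops and set $w=\max_vf(v)$. If $w=0$, return $\emptyset$.
2. Set $J=\lceil4n^2/\varepsilon^2\rceil$ and $x^1=0$.
3. For $t=1,\dots,J$:
   - Draw $s$ from the exponential distribution with mean 1, and draw $R_s$ for the vector $x^t$.
   - Set $g^t_v=\mathbf 1[s<\ell(x^t_v)]\,f(v\mid R_s)+\mu(x^t_v)f(v)$ for each $v$.
   - Let $x^{t+1}$ be the projection of $x^t+g^t/(2w\sqrt J)$ onto $\mathcal P$.
4. Choose $t\in\{1,\dots,J\}$ uniformly and round $x^t$ by Lemma 1.

The term $d(x)$ builds on Vondrák's exponential clocks [12], which Buchbinder, Naor and Wajc [13] turned into a separation routine. The time $-\ln(1-x)/x$ is used in [14] as a global stopping time, with $x$ the density of the polytope. Here each element has its own time. Ascent along an auxiliary direction is used in [15].

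The clocks alone recover a fraction $1-\lambda(x_v)$ of the contribution of an optimal element $v$. This falls short of $1-\lambda(p)$ when $x_v<p$. The new steps are Lemma 3, which extracts extra value from the blocks, and the correction $\mu$, which uses that value to cover the shortfall.

### B. Performance analysis

Let $\eta(y)=y-y^2/2$.

**Lemma 3.** Let $f\in\mathcal F(q,\kappa)$ and $p\le p^*$. For all $U\subseteq N$, $y\in[0,1]^N$ and $\tau\in[0,1/2)$,

$$\mathbb Ef(U\cup R(y))\ge(1-\tau)f(U)+\beta\sum_{v\notin U}f(v)\min\{\tau,\eta(y_v)\}.$$

**Proof:** Let $Z\supseteq U$ and $W\subseteq N\setminus U$. For each block $N_j$,

$$f(Z)+\sum_{v\in W\cap N_j}f(v\mid Z)\ \ge\ f((U\cup W)\cap N_j)\ \ge\ f(U\cap N_j)+(1-\kappa)\sum_{v\in W\cap N_j}f(v).$$

The first inequality uses submodularity and monotonicity. The second uses the curvature of $N_j$. Summing over $j$ and using subadditivity gives

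$$qf(Z)+\sum_{v\in W}f(v\mid Z)\ge f(U)+(1-\kappa)\sum_{v\in W}f(v).\tag{4}$$

Choose $\sigma\ge0$ with $\tau=\frac{q-1}q(1-e^{-q\sigma})$. For $v\notin U$, let $a_v=\min\{\sigma,-\ln(1-y_v)\}$. Let $Z_t$ consist of $U$ together with each $v\notin U$, taken independently with probability $1-e^{-(a_v-t)_+}$.

Put $G(t)=\mathbb Ef(Z_t)$. Then $G(\sigma)=f(U)$ and $G(0)\le\mathbb Ef(U\cup R(y))$. By (1), except at finitely many $t$,

$$-G'(t)=\sum_{v:\,a_v>t}\mathbb Ef(v\mid Z_t).$$

Hence (4), with $W=\{v\notin U:a_v>t\}$, gives

$$qG(t)-G'(t)\ge f(U)+(1-\kappa)\sum_{v:\,a_v>t}f(v).$$

Multiplying by $e^{-qt}$ and integrating over $[0,\sigma]$ yields

$$G(0)\ge(1-\tau)f(U)+\frac{1-\kappa}{q-1}\sum_{v\notin U}f(v)\cdot\frac{q-1}{q}\big(1-e^{-qa_v}\big).$$

Finally, $\frac{1-\kappa}{q-1}=\frac{p^*}{1-p^*}\ge\beta$. Since $q\ge2$,

$$\frac{q-1}q(1-e^{-qa_v})=\min\Big\{\tau,\frac{q-1}q\big(1-(1-y_v)^q\big)\Big\}\ge\min\{\tau,\eta(y_v)\}.\qquad\square$$

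Define $K(x)=\int_0^\infty e^{-s}\eta(y(x,s))\,ds$. It is continuous and nondecreasing, with $K(0)=0$ and $K(1)=1/2$.

**Lemma 4.** The function $\lambda$ is decreasing and concave. For $p\in[0,1/2]$ and $x\in[0,1]$, we have $0\le\Delta<\lambda(p)$, $0\le\mu(x)\le1$, and

$$x\mu(x)\le\beta\min\{\Delta,K(x)\}.\tag{5}$$

**Proof:** We have $\ell'(x)=\sum_{j\ge0}\frac{j+1}{j+2}x^j>0$. The coefficient of $x^j$ in $(\ell')^2$ is at most $(j+1)\frac{j+1}{j+2}$. In $\ell''$ it equals $(j+1)\frac{j+2}{j+3}$, which is larger. Thus $\lambda''=\lambda\,((\ell')^2-\ell'')\le0$. The tangent at 0 gives

$$\lambda(x)\le(1-x/2)/e.\tag{6}$$

The identity $x(1-x)\ell'(x)=1-(1-x)\ell(x)$ shows that

$$\lambda(p)-\Delta=(1-p)\,\ell(p)\,e^{-\ell(p)}>0.$$

Hence $\mu(x)\le\lambda(x)/(1-x)\le1$ for $x<1$. Moreover, $0\le\ell(p)-1=\sum_{j\ge1}p^j/(j+1)\le\beta/2$, and $(1+a)e^{-a}\ge1-a^2/2$ for $a\ge0$. Therefore

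$$e\,(\lambda(p)-\Delta)\ge\frac{1-\beta^2/8}{1+\beta}.\tag{7}$$

Inequality (5) is trivial for $x\in\{0,1\}$, so let $0<x<1$.

*The bound by $\beta\Delta$.* We have

$$x\,(\lambda(x)-\lambda(p)+\Delta)\le|\lambda'(p)|\,x\,(2p-x-p^2)\le|\lambda'(p)|\,p^2(1-x)=(1-x)\beta\Delta.$$

The first inequality is concavity, and the second is equivalent to $(p-x)^2\ge0$.

*The bound by $\beta K(x)$.* Put $t=1-x/2$. Since $y(x,s)\le x$,

$$K(x)\ge t\int_0^\infty e^{-s}y(x,s)\,ds=\frac{t\,x\,\lambda(x)}{1-x}.$$

It therefore suffices to prove $\lambda(x)(1-\beta t)\le\lambda(p)-\Delta$. By (6) and (7), this follows from

$$(1+\beta)\,t\,(1-\beta t)\le1-\beta^2/8.$$

If $\beta\le1/2$, the left side is largest at $t=1$, where it equals $1-\beta^2$. If $1/2\le\beta\le1$, it is at most $(1+\beta)/(4\beta)\le3/4$. The inequality holds in both cases. $\square$

The two lemmas give the main inequality.

**Theorem 1.** Let $f\in\mathcal F(q,\kappa)$ and $0\le p\le p^*$. For every $x\in[0,1]^N$ and $X\subseteq N$,

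$$F(x)+\langle g(x),\mathbf 1_X-x\rangle\ge(1-\lambda(p))\,f(X).\tag{8}$$

**Proof:** Let $\phi(s)=\mathbb Ef(R_s)$. By (1), except at finitely many $s$,

$$-\phi'(s)=\sum_{v:\,\ell(x_v)>s}x_v\,\mathbb Ef(v\mid R_s).$$

Consequently,

$$F(x)=\phi(0)=\int_0^\infty e^{-s}(\phi-\phi')\,ds=\int_0^\infty e^{-s}\phi\,ds+\langle d(x),x\rangle.$$

Put $U_s=\{v\in X:\ell(x_v)>s\}$. Submodularity gives

$$
\begin{aligned}
F(x)+\langle d(x),\mathbf 1_X-x\rangle&=\int_0^\infty e^{-s}\,\mathbb E\Big[f(R_s)+\sum_{v\in U_s}f(v\mid R_s)\Big]ds\\
&\ge\int_0^\infty e^{-s}\,\mathbb Ef(U_s\cup R_s)\,ds.
\end{aligned}\tag{9}
$$

Since $0\le\Delta<1/e<K(1)$, some $x_0\in[0,1)$ satisfies $K(x_0)=\Delta$. Set $\tau(s)=\eta(y(x_0,s))<1/2$. As $y$ is nondecreasing in its first argument,

$$\int_0^\infty e^{-s}\tau(s)\,ds=\Delta,\qquad\int_0^\infty e^{-s}\min\{\tau(s),\eta(y(x_v,s))\}\,ds=\min\{\Delta,K(x_v)\}.$$

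Order $X$, and let $u_v$ be the marginal value of $v$ with respect to its predecessors in $X$. Then $0\le u_v\le f(v)$ and $\sum_{v\in X}u_v=f(X)$. Also $f(U)\ge\sum_{v\in U}u_v$ for all $U\subseteq X$.

Apply Lemma 3 with $U=U_s$ and $\tau=\tau(s)$, and discard the terms with $v\in X\setminus U_s$. The right side of (9) is at least

$$
\begin{aligned}
&\sum_{v\in X}u_v\big(1-\lambda(x_v)-\Delta\big)+\beta\sum_{v\notin X}f(v)\min\{\Delta,K(x_v)\}\\
&\quad\ge(1-\lambda(p))f(X)-\sum_{v\in X}(1-x_v)\mu(x_v)f(v)+\sum_{v\notin X}x_v\mu(x_v)f(v).
\end{aligned}
$$

For $v\in X$, this step uses the definition of $\mu$ and $u_v\le f(v)$. For $v\notin X$, it uses (5). Moving the last two sums to the left gives (8). $\square$

Taking $p=p^*$ and averaging (8) over $X$ bounds the correlation gap of the class.

**Corollary 1.** If $f\in\mathcal F(q,\kappa)$ and $X$ is any random set with marginals $x$, then $F(x)\ge\rho\,\mathbb Ef(X)$.

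**Theorem 2.** For $f\in\mathcal F(q,\kappa)$ and any matroid, Algorithm 1 with $p=p^*$ runs in time polynomial in $n$ and $1/\varepsilon$. It returns an independent set $S$ with

$$\mathbb Ef(S)\ge(\rho(q,\kappa)-\varepsilon)\,\mathrm{OPT}.$$

The same guarantee can be obtained without knowing $q$ or $\kappa$.

**Proof:** Deleting loops preserves membership in $\mathcal F(q,\kappa)$ and ensures $w\le\mathrm{OPT}$. We have $\mathbb E[g^t\mid x^t]=g(x^t)$ and $0\le g^t_v\le2w$. Let $X$ be optimal. Apply Theorem 1 at each iterate, and Lemma 2 with $D=\sqrt n$ and $G=2w\sqrt n$:

$$\frac1J\sum_{t=1}^J\mathbb EF(x^t)\ge\rho f(X)-\frac{2wn}{\sqrt J}\ge(\rho-\varepsilon)\,\mathrm{OPT}.$$

Lemma 1 gives the first claim.

If $p^*$ is unknown, run the algorithm for every $p\in\{0,\varepsilon,2\varepsilon,\dots\}\cap[0,1/2]$ and keep the best output. Concavity, $\lambda(1/2)=1/4$ and $\lambda(1)=0$ imply $|\lambda'|\le1/2$ on $[0,1/2]$. The largest grid point not exceeding $p^*$ therefore loses at most a further $\varepsilon/2$. Rescaling $\varepsilon$ completes the proof. $\square$

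### C. Extension to placement and operation schedule

**Theorem 3.** Let $k=\min_{0\le i\le m}k_i$. A randomized polynomial-time algorithm returns a feasible solution of (2) with expected value at least

$$\Big(1-\frac1{\sqrt{k+1}}\Big)^2(\rho(q,\kappa)-\varepsilon)\,\mathrm{OPT}.$$

**Proof:** Consider the polytope of vectors $(x^{(0)},\dots,x^{(m)})\in[0,1]^{(m+1)n}$ satisfying

$$x^{(i)}\le x^{(0)},\qquad\sum_vx^{(i)}_v\le k_i\quad(0\le i\le m),\qquad\sum_{i\ge1}x^{(i)}_v\le b_vx^{(0)}_v.$$

It contains the indicator vector of every feasible solution. Run the ascent of Algorithm 1 on this polytope, with $n$ replaced by $(m+1)n$ and $w=\max_{i,v}f_i(v)\le\mathrm{OPT}$. Use direction (3) for $f_i$ in component $i\ge1$, and zero in component 0. As in Theorem 2, a uniformly chosen iterate satisfies

$$\mathbb E\sum_{i\ge1}F_i(x^{(i)})\ge(\rho-\varepsilon)\,\mathrm{OPT}.$$

We round this iterate by the contention resolution method of [18].

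1. Draw $R_0=R(x^{(0)})$.
2. Independently for each $v\in R_0$, choose a set of at most $b_v$ states that contains state $i$ with probability $x_v^{(i)}/x_v^{(0)}$. Systematic sampling does this, since these probabilities sum to at most the integer $b_v$. Let $R_i$ be the set of elements that choose state $i$.
3. Let $S$ be a uniform subset of $R_0$ of size $\min\{k_0,|R_0|\}$.
4. Let $T_i$ be a uniform subset of $S\cap R_i$ of size $\min\{k_i,|S\cap R_i|\}$.

The result is always feasible, and $R_i$ is distributed as $R(x^{(i)})$.

Fix $i$ and an order on $N$. Let $R_i^{<v}$ be the elements of $R_i$ preceding $v$. Submodularity gives $f_i(T_i)\ge\sum_{v\in T_i}f_i(v\mid R_i^{<v})$, so

$$\mathbb Ef_i(T_i)\ge\sum_vx_v^{(i)}\,\mathbb E\Big[f_i(v\mid R_i^{<v})\min\Big\{1,\frac{k_0}{|R_0|}\Big\}\min\Big\{1,\frac{k_i}{|R_i|}\Big\}\ \Big|\ v\in R_i\Big].$$

The three factors are nonnegative nonincreasing functions of the independent variables $\mathbf 1[u\in R_0]+\mathbf 1[u\in R_i]$, $u\ne v$. By Harris's inequality, the expectation of their product is at least the product of their expectations.

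If $Y$ is a sum of independent Bernoulli variables whose mean is at most an integer $k'$, then

$$1-\mathbb E\min\Big\{1,\frac{k'}{Y+1}\Big\}\le\frac{\mathbb E(Y+1-k')_+}{k'+1}\le\frac{\sqrt{1+\operatorname{Var}Y}}{k'+1}\le\frac1{\sqrt{k'+1}}.$$

This bounds the last two factors. The first factors, weighted by $x_v^{(i)}$, sum in expectation to $F_i(x^{(i)})$. Summing over $i$ proves the theorem. $\square$

Some loss for small budgets is unavoidable unless $\mathrm{NP}\subseteq\mathrm{BPP}$. With modular sub-functions and $k_i=1$ for $i\ge1$, problem (2) contains maximum coverage, which is NP-hard to approximate beyond $1-1/e$ [19].

## V. Optimality of the Guarantee

We use the hiding method of Vondrák [20], with a first-order balance condition in place of symmetry. Such a condition is also used in [21]. The main task here is to build a function that has low curvature on every block and on which (8) is tight.

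Throughout this section, $p=p^*$, $\nu=1/p$ and $c=1-\kappa$. Note that $c(\nu-1)=q-1$.

### A. Construction of hard objectives

Call a $C^1$ function *admissible* if it is nonnegative and each of its partial derivatives is nonnegative and nondecreasing in every variable. Sums, products and compositions of admissible functions are admissible.

**Lemma 5.** There are continuous functions $P_1,\dots,P_q$ on $[0,1]^q$, admissible with locally Lipschitz gradients on $(0,1]^q$, with the following properties.

1) For $t\in(0,1]$, we have $P_j(t\mathbf 1)=t^{\nu-1}$ and $\sum_i\partial_jP_i(t\mathbf 1)=(\nu-1)t^{\nu-2}$.

2) If $z_i=1$ for all $i\ne j$, then $P_j(z)\ge c$, and $P_i(z)=z_j$ for all $i\ne j$.

3) If $\kappa=0$ or $\kappa\ge1/q$, then $\sum_iz_i\,\partial_jP_i(z)=(\nu-1)P_j(z)$ on $(0,1]^q$.

**Proof:** *Case 1: $\kappa=0$ or $\kappa\ge1/q$.* The number $\gamma=\nu-q=(q-1)\kappa/(1-\kappa)$ is either 0 or at least 1. Define

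$$P_j(z)=\int_{\prod_{i\ne j}[0,z_i]}\max\{z_j,\max_{i\ne j}t_i\}^{\gamma}\,dt.\tag{10}$$

For $i\ne j$,

$$\partial_jP_j=\gamma z_j^{\gamma-1}\prod_{l\ne j}\min\{z_l,z_j\},\qquad \partial_iP_j=\int_{\prod_{l\ne i,j}[0,z_l]}\max\{z_i,z_j,\max_{l\ne i,j}t_l\}^\gamma\,dt.$$

When $q=2$, the last expression means $\max\{z_1,z_2\}^\gamma$. These derivatives are nonnegative, nondecreasing and locally Lipschitz.

We have $\partial_iP_j=\partial_jP_i$, and $P_j$ is homogeneous of degree $\nu-1$ with $P_j(\mathbf 1)=1$. Euler's identity gives 3), and hence 1).

In the situation of 2), the integrand of $P_i$ equals 1 for $i\ne j$, so $P_i(z)=z_j$. Also

$$P_j(z)\ge\int_{[0,1]^{q-1}}(\max_i t_i)^\gamma\,dt=\frac{q-1}{q-1+\gamma}=c.$$

*Case 2: $0<\kappa<1/q$.* Here $\alpha=1/c\in(1,2)$. On $(0,1]^2$, define

$$Q(u,t)=u^\alpha(1+u-t)^{1-\alpha}.$$

Since $0\le Q\le u$, it extends continuously to $[0,1]^2$. The quantity $\omega=u/(1+u-t)\in(0,1]$ is nondecreasing in both variables, and

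$$\partial_uQ=\alpha\omega^{\alpha-1}-(\alpha-1)\omega^\alpha,\qquad\partial_tQ=(\alpha-1)\omega^\alpha.$$

Both are nonnegative and nondecreasing in $\omega\in(0,1]$, so $Q$ is admissible. Moreover,

$$Q(u,u)=u^\alpha,\qquad Q(u,1)=u,\qquad Q(1,t)\ge2^{1-\alpha}\ge1/\alpha=c.$$

The last inequality holds because $2^{\alpha-1}\le\alpha$ on $[1,2]$. Set

$$P_j(z)=Q\Big(\prod_{i\ne j}z_i,\ z_j^{q-1}\Big).$$

Property 2) follows at once. Since $\alpha(q-1)=\nu-1$, we have $P_j(t\mathbf 1)=t^{\nu-1}$. By symmetry, $\partial_jP_i=\partial_iP_j$ at $t\mathbf 1$, so differentiating in $t$ completes 1). $\square$

For $y=(a,b)\in[0,1]^q\times[0,1]^q$, define

$$\Phi(a,b)=1-\frac1q\sum_{j=1}^q(1-a_j)\,P_j(\mathbf 1-b).\tag{11}$$

On $[0,1)^{2q}$, its gradient is nonnegative and nonincreasing. It satisfies

$$\Phi(0)=0,\qquad\Phi(\mathbf 1,0)=1,\qquad\Phi(p\mathbf 1,p\mathbf 1)=1-(1-p)^\nu=\rho.\tag{12}$$

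Let $E_j$ be the face on which only $a_j$ and $b_j$ may be nonzero. At the origin, $\partial_{a_j}\Phi=1/q$ and $\partial_{b_j}\Phi=(\nu-1)/q$. On $E_j$, property 2) gives $\partial_{a_j}\Phi\ge c/q$ and $\partial_{b_j}\Phi\ge(q-1)/q$. Thus

$$\partial_u\Phi\ge c\,\partial_u\Phi(0)\quad\text{on }E_j,\qquad u\in\{a_j,b_j\}.\tag{13}$$

Put $\bar y_j=pa_j+(1-p)b_j$. We use one of two averaging projections $\Pi$.

- The *hidden* projection replaces all $2q$ coordinates by $\frac1q\sum_j\bar y_j$.
- The *visible* projection replaces $a_j$ and $b_j$ by $\bar y_j$ for each $j$. It is used only when $\kappa=0$ or $\kappa\ge1/q$.

In the hidden case, property 1) shows that $\nabla\Phi(\Pi y)$ is a multiple of $\nabla\sum_j\bar y_j$. In the visible case, property 3) shows that it is a linear combination of the vectors $\nabla\bar y_j$. In both cases $\Phi$ is *balanced*, meaning that

$$\Pi^{\mathsf T}\nabla\Phi(\Pi y)=\nabla\Phi(\Pi y).\tag{14}$$

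The next lemma is proved in the Appendix.

**Lemma 6.** For either projection and every $\delta>0$, there are $\delta'>0$ and a $C^1$ function $\hat\Phi$ on $[0,1]^{2q}$ such that:

1) $\hat\Phi(0)=0$ and $|\hat\Phi-\Phi|\le\delta$;

2) $\nabla\hat\Phi$ is nonnegative and nonincreasing, and $\hat\Phi$ satisfies (13);

3) $\hat\Phi(y)=\hat\Phi(\Pi y)$ whenever $\|y-\Pi y\|\le\delta'$.

### B. Query lower bound

**Theorem 4.** Fix $q\ge2$, $\kappa\in[0,1)$ and $\varepsilon>0$. A randomized algorithm with expected ratio $\rho(q,\kappa)+\varepsilon$ on $\mathcal F(q,\kappa)$ needs $e^{\Omega(n)}$ value queries in each of the following settings.

(a) The constraint is a cardinality constraint, and only the value oracle is given.

(b) The constraint is a partition matroid, the blocks are given, and $\kappa=0$ or $\kappa\ge1/q$.

(c) The constraint is a cardinality constraint, the blocks are given, $q=2$ and $\kappa\ge2/3$.

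**Proof:** Use the hidden projection for (a), and the visible one for (b) and (c). For a large integer $M$, let $N_j=A_j\cup B_j$ be disjoint unions with $|A_j|=\lfloor pM\rfloor$ and $|B_j|=\lfloor(1-p)M\rfloor$. In (a), the assignment of elements to all $2q$ groups is uniformly random. In (b) and (c), the blocks are fixed and each is split uniformly at random.

Define $f(S)=\hat\Phi(y(S))$, where $y(S)$ has coordinates

$$a_j=\frac{|S\cap A_j|}{pM},\qquad b_j=\frac{|S\cap B_j|}{(1-p)M}.$$

Each marginal value of $f$ is the integral of a partial derivative along a coordinate segment. Lemma 6 therefore gives $f\in\mathcal F(q,\kappa)$, with blocks $N_j$.

The constraint is $|S|\le q\lfloor pM\rfloor$ in (a) and (c). In (b), it is $|S\cap N_j|\le\lfloor pM\rfloor$ for every $j$. The set $\bigcup_jA_j$ is always feasible, so $\mathrm{OPT}\ge1-\delta-O(1/M)$.

For a fixed set $S$, the vector $\Pi y(S)$ does not depend on the random assignment, and $\mathbb Ey(S)=\Pi y(S)+O(1/M)$. Hoeffding's inequality for sampling without replacement gives

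$$\Pr[\|y(S)-\Pi y(S)\|>\delta']\le e^{-\Omega(M)}.$$

Fix the algorithm's random bits and run it against the reference oracle $S\mapsto\hat\Phi(\Pi y(S))$. Its queries and its output are then independent of the assignment. Suppose it makes at most $e^{c_0M}$ queries, for a small constant $c_0>0$. By a union bound, with probability $1-e^{-\Omega(M)}$ the true oracle agrees with the reference oracle on all these sets. The true run then returns the same set $S$, and $f(S)\le\Phi(\Pi y(S))+\delta$.

It remains to show that $\Phi(\Pi y(S))\le\rho$ for every feasible $S$. In (a) and (b), every coordinate of $\Pi y(S)$ is at most $p$, so (12) applies.

In (c), we have $\nu\ge4$ and $\bar y_1+\bar y_2\le2p$. By monotonicity we may assume equality. Put $z_j=1-\bar y_j$, and assume $z_1\le z_2$ by symmetry. Then $\Phi(\Pi y)=1-H(z)$, where $H=(z_1P_1+z_2P_2)/2$. Property 3) gives $\partial_jH=\nu P_j/2$, and (10) gives

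$$P_1=\frac{z_2^{\nu-1}+(\nu-2)z_1^{\nu-1}}{\nu-1},\qquad P_2=z_1z_2^{\nu-2}.$$

With $u=z_1/z_2\in[1-2/\nu,1]$, the inequality $P_1\le P_2$ is equivalent to

$$1+(\nu-2)u^{\nu-1}\le(\nu-1)u.$$

By convexity, it suffices to check the endpoints. At $u=1$ there is equality. At $u=1-2/\nu$, we have $u^{\nu-1}\le e^{-3/2}<1/4$, and

$$1+\frac{\nu-2}4\le\frac34(\nu-2)\le\frac{(\nu-1)(\nu-2)}\nu.$$

Hence moving $z_1$ and $z_2$ toward their mean does not increase $H$, and $H(z)\ge(1-p)^\nu$.

Taking $\delta$ small and $M$ large, some assignment makes the expected ratio smaller than $\rho+\varepsilon$. $\square$

The budgets in these instances tend to infinity, and (2) with $m=1$ and $k_0=k_1$ is the cardinality problem. Theorems 2–4 therefore give the following.

**Corollary 2.** In the value-oracle model, $\rho(q,\kappa)$ is the optimal ratio on $\mathcal F(q,\kappa)$ under both cardinality and matroid constraints. It is also the limit of the optimal ratio for TSSO with all budgets at least $k$, as $k\to\infty$.

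## VI. Guarantee Comparison

Table I lists the optimal ratios. For every $q\ge2$, inequality (6) gives

$$\rho(q,\kappa)\ge1-\frac1e+\frac{1-\kappa}{2e(q-\kappa)},$$

and this improvement is asymptotically exact as $p^*\to0$.

**Table I. Optimal ratios ($1-1/e\approx0.632$)**

| | $\kappa=0$ | $\kappa=1/4$ | $\kappa=1/2$ | $\kappa=3/4$ |
|---|---|---|---|---|
| $q=1$, from [8] | 1 | 0.908 | 0.816 | 0.724 |
| $q=2$ | 0.750 | 0.729 | 0.704 | 0.672 |
| $q=3$ | 0.704 | 0.689 | 0.672 | 0.654 |

At $\kappa=0$ the ratio is $1-(1-1/q)^q$. The constant of [9] thus holds for every monotone submodular function that is modular on each of $q$ blocks, with no coverage representation.

The case study in [1] selects a split with $\kappa_{f1}=0.765$, for which the leading term $1-\kappa_{f1}/e$ equals $0.719$. Theorem 4(c) covers that setting of two given blocks and cardinality budgets. Even if both blocks have curvature at most $0.765$, no polynomial-time algorithm can guarantee more than $\rho(2,0.765)\approx0.670$. This is a worst-case statement and does not conflict with the values measured in [1] on a particular network.

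## VII. Conclusion

Separate curvature breaks the $1-1/e$ barrier for every fixed number of blocks and every $\kappa<1$, and the exact threshold is $\rho(q,\kappa)$. One algorithm attains it under every matroid constraint without searching for a partition. The same threshold governs placement and scheduling with large budgets.

Three finer questions are not resolved here: the exact two-stage ratio for small budgets, the exact ratio when the blocks have different curvature bounds, and the benefit of being given the partition outside the ranges of Theorem 4(b) and (c).

## Appendix: Proof of Lemma 6

Flattening near the diagonal and adding a regularizer follow [20]. The regularizer and the final threshold are chosen here so that (13) is preserved exactly, even for $\kappa=0$. Inequalities between vectors or matrices are entrywise.

*Step 1: regularization.* Let $\Sigma=\sum_j\bar y_j$, and let $L=\nu\Sigma/q$ be the linear part of $\Phi$ at the origin. The function $h=L-\Phi$ is admissible and balanced, with $h(0)=0$ and $\nabla h\le\nabla L$. By (13), $\partial_uh\le\kappa\,\partial_uL$ on $E_j$ for $u\in\{a_j,b_j\}$.

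For a small $\theta>0$, define

$$\Gamma=\Sigma^3-c\sum_j\bar y_j^3,\qquad h_1(y)=h((1-\theta)y)+\theta\Gamma(y),\qquad L_1=L+4q^2\theta\,\Sigma.$$

In the variables $\bar y_j$, the first derivatives of $\Gamma$ are $3(\Sigma^2-c\bar y_j^2)$. Its second derivatives are $6(\Sigma-c\bar y_j)$ and $6\Sigma$. All of these are nonnegative, and they are positive wherever $\Gamma>0$.

Hence $h_1$ is admissible and balanced. Its gradient is Lipschitz on the whole cube, since the $P_j$ are now evaluated only on $[\theta,1]^q$. It has three further properties.

- (i) $\nabla h_1<\nabla L_1$ everywhere, because $\partial\Gamma/\partial\bar y_j\le3q^2$.
- (ii) On $E_j$ we have $\Gamma=\kappa\bar y_j^3$. If $\kappa>0$, then $\partial_uh_1<\kappa\,\partial_uL_1$ there for $u\in\{a_j,b_j\}$. If $\kappa=0$, then $h_1=0$ there.
- (iii) On the compact set $C=\{h_1\ge\theta/2\}$, all first and second derivatives of $\Gamma$ are bounded below by a positive constant.

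For (iii), note that $\Gamma$ vanishes only at the origin or, when $\kappa=0$, on the faces $E_j$. At these points $h_1=0$, so $\Gamma>0$ on $C$.

*Step 2: flattening.* Let $r=\|y-\Pi y\|$ and $D=h_1-h_1\circ\Pi$. Balance and the Lipschitz gradient give $D=O(r^2)$ and $\nabla D=O(r)$. Here and below, constants may depend on $q$, $\kappa$ and $\theta$.

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. For a small $\zeta>0$, put

$$\chi(y)=\chi_0\big(1+\zeta\ln(r/\zeta)\big),\qquad h_2=h_1\circ\Pi+\chi D.$$

Then $\chi=1$ for $r\ge\zeta$, and $\chi=0$ for $r\le\delta':=\zeta e^{-1/\zeta}$. Also $\nabla\chi=O(\zeta/r)$ and $\nabla^2\chi=O(\zeta/r^2)$.

It follows that $h_2$ has a Lipschitz gradient, and that $h_2-h_1$ and its gradient are $O(\zeta)$. Almost everywhere,

$$\nabla^2h_2=\chi\nabla^2h_1+(1-\chi)\nabla^2(h_1\circ\Pi)+O(\zeta).\tag{15}$$

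Take $\zeta$ small enough, and suppose that $h_2(y)\ge\theta$. Then $y\in C$. If $\chi(y)<1$, then also $\Pi y\in C$.

The functions $h((1-\theta)y)$ and $h((1-\theta)\Pi y)$ are admissible, so their Hessians are nonnegative almost everywhere. The matrix $\Pi$ is nonnegative and has no zero column. By (iii), the contribution of $\theta\Gamma$ to each entry of (15) is therefore bounded below by a positive constant independent of $\zeta$. Thus, on $\{h_2\ge\theta\}$, we have $\nabla h_2\ge0$ and, almost everywhere, $\nabla^2h_2\ge0$.

By compactness, for small $\zeta$ the strict inequalities in (i) and (ii) also hold for $h_2$. If $\kappa=0$, then $h_2<\theta$ on every $E_j$.

*Step 3: thresholding.* Choose a smooth convex function $\xi$ that vanishes on $(-\infty,\theta]$ and satisfies $0\le\xi'\le1$ and $\xi(t)\ge t-2\theta$. Define

$$\hat\Phi=L_1-\xi\circ h_2.$$

Almost everywhere,

$$\nabla^2(\xi\circ h_2)=\xi'(h_2)\,\nabla^2h_2+\xi''(h_2)\,\nabla h_2\nabla h_2^{\mathsf T}\ge0.$$

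Since $\nabla\hat\Phi$ is Lipschitz, it is therefore nonincreasing. It is nonnegative by (i).

We have $\hat\Phi(0)=0$ and $\nabla\hat\Phi(0)=\nabla L_1$. For $\kappa>0$, property (ii) gives (13). For $\kappa=0$, we have $\hat\Phi=L_1$ on each $E_j$, which also gives (13).

If $r\le\delta'$, then $h_2(y)=h_2(\Pi y)$. Since $L_1=L_1\circ\Pi$, it follows that $\hat\Phi(y)=\hat\Phi(\Pi y)$.

Finally, $h$ is uniformly continuous. Choosing first $\theta$ and then $\zeta$ small enough gives $|\hat\Phi-\Phi|\le\delta$. $\square$

## References

[1] Q. Long, J. Liu, C. Ren, W. Yin, F. Liu, and Y. Hou, "Two-stage submodular optimization of dynamic thermal rating for risk mitigation considering placement and operation schedule," arXiv:2209.09708, 2022.

[2] E. Balkanski, A. Krause, B. Mirzasoleiman, and Y. Singer, "Learning sparse combinatorial representations via two-stage submodular maximization," in *Proc. ICML*, 2016.

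[3] S. Stan, M. Zadimoghaddam, A. Krause, and A. Karbasi, "Probabilistic submodular maximization in sub-linear time," in *Proc. ICML*, 2017.

[4] Y. Li et al., "Two-stage submodular maximization under curvature," in *Proc. COCOA*, 2021.

[5] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM J. Comput.*, vol. 40, 2011.

[6] G. L. Nemhauser and L. A. Wolsey, "Best algorithms for approximating the maximum of a submodular set function," *Math. Oper. Res.*, vol. 3, 1978.

[7] M. Conforti and G. Cornuéjols, "Submodular set functions, matroids and the greedy algorithm: Tight worst-case bounds and some generalizations of the Rado–Edmonds theorem," *Discrete Appl. Math.*, vol. 7, 1984.

[8] M. Sviridenko, J. Vondrák, and J. Ward, "Optimal approximation for submodular and supermodular optimization with bounded curvature," *Math. Oper. Res.*, vol. 42, 2017.

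[9] A. A. Ageev and M. I. Sviridenko, "Pipage rounding: A new method of constructing algorithms with proven performance guarantee," *J. Comb. Optim.*, vol. 8, 2004.

[10] T. Soma and Y. Yoshida, "A new approximation guarantee for monotone submodular function maximization via discrete convexity," in *Proc. ICALP*, 2018.

[11] R. Iyer, S. Jegelka, and J. Bilmes, "Curvature and optimal algorithms for learning and minimizing submodular functions," in *Proc. NIPS*, 2013.

[12] J. Vondrák, *Submodularity in Combinatorial Optimization*, Ph.D. thesis, Charles University, 2007.

[13] N. Buchbinder, J. Naor, and D. Wajc, "Chasing submodular objectives, and submodular maximization via cutting planes," arXiv:2511.13605, 2025.

[14] M. Feldman, J. Naor, and R. Schwartz, "A unified continuous greedy algorithm for submodular maximization," in *Proc. FOCS*, 2011.

[15] Q. Zhang, Z. Deng, Z. Chen, H. Hu, and Y. Yang, "Stochastic continuous submodular maximization: Boosting via non-oblivious function," in *Proc. ICML*, 2022.

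[16] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.

[17] S. Fujishige, *Submodular Functions and Optimization*, 2nd ed. Elsevier, 2005.

[18] C. Chekuri, J. Vondrák, and R. Zenklusen, "Submodular function maximization via the multilinear relaxation and contention resolution schemes," *SIAM J. Comput.*, vol. 43, 2014.

[19] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, vol. 45, 1998.

[20] J. Vondrák, "Symmetry and approximability of submodular maximization problems," *SIAM J. Comput.*, vol. 42, 2013.

[21] "The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints," arXiv:2612.50790.
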